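\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{bookmark}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\begin{document}

\title{A short proof of Fresen's deviation inequality for linear combinations of independent random variables with power-type tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof, with explicit constants, of Fresen's deviation inequality for linear combinations of independent random variables satisfying $\mathbb{P}\{|X_i|>s\}\leq 2(1+s)^{-q}$, where $q>2$. The proof consists of two union bounds and one application of Markov's inequality to a product of quadratic polynomials. The variables are not truncated, centered or symmetrized, and no concentration inequality is quoted.
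\end{abstract}

\tableofcontents

\section{Introduction}

Fresen's 2022 paper \cite{Fr} studies sums $S=\sum_{i=1}^na_iX_i$ of independent random variables with $\mathbb{P}\{|X_i|>s\}\leq 2(1+s)^{-q}$ for all $s>0$, where $q>2$. Its main theorem states that for all $t>0$,
\begin{equation}
\mathbb{P}\left\{|S-\mathbb{E}S|>C_q\left(t|a|_2+e^{t^2/(2q)}|a|_q\right)\right\}\leq Ce^{-t^2/2},\label{target}
\end{equation}
where $C$ is universal and $C_q$ depends only on $q$. The difficulty is that $\mathbb{E}|X_i|^q$ may be infinite. As Fresen explains, applying the usual Fuk--Nagaev inequality \cite[Corollary 1.8]{Nag} with a moment of order $p<q$, and then optimizing over $p$, leaves an extra factor $t^{2/q}$ in the second term. See \cite{BuSa} for a study of such losses in passing from moments to tails.

The proof in \cite{Fr} first estimates sums of order statistics. It transfers these estimates to $\sum a_i^2X_i^2$ by a combinatorial comparison involving Stirling numbers, and then reaches (\ref{target}) through random signs and symmetrization.

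Shorter routes can be extracted from earlier work. The original inequalities of Fuk and Nagaev \cite{FuNa} involve only truncated moments, so they can be applied with an order $p>q$, which avoids the extra factor. The closest earlier statement is due to Rio \cite{Rio}, whose Fuk--Nagaev inequality for martingales under a weak moment assumption gives (\ref{target}) once the $X_i$ are centered. In both cases the work lies in bounding the Laplace transform of a truncated sum by means of higher moments and then choosing the parameter in that bound. Rio's method, which is carried out in detail for finite $q$th moments in \cite[Section 4]{MoFi}, controls the truncation error by integrated quantiles, splits the exponential series into three parts, and estimates their inverse Legendre transforms.

The proof given here needs none of these steps. It combines two observations, in which we take $|a|_q=1$ and $r=e^{t^2/(4q)}$.

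\medskip

\noindent $i.$ Outside an event of probability at most $4e^{-t^2/2}$, no term of $S$ exceeds $r^2$ and at most one exceeds $r$. Deleting one term thus costs at most $r^2=e^{t^2/(2q)}$, and lowers the bound on the others to $r$. The gap between $r$ and $r^2$ absorbs a factor of $t^2$.

\medskip

\noindent $ii.$ After rescaling, a sum with at most one large term is bounded by that term plus the logarithm of a product of quadratic polynomials (Section \ref{tool}). The mean of this product depends only on the first two moments of the original variables.

\medskip

Both observations have a history. Discarding the event that two summands are large is a classical step in the study of the single big jump principle, see \cite{DDS,Nag}, and a similar squaring of probabilities underlies Hoffmann-J\o rgensen's inequality \cite{HJ}. Applying Markov's inequality to a product of quadratics is an idea we take from Catoni \cite{Cat}. He uses $1+x+x^2/2$ for robust mean estimation, and also to bound the empirical mean under a fourth moment assumption. Our contribution is to put the two together to prove (\ref{target}). The customary sequel to $(i)$ would be to truncate, estimate the resulting change in the mean, and invoke Bernstein's inequality; $(ii)$ makes all three unnecessary.

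We do not reprove the auxiliary results of \cite[Section 3]{Fr}, which have other uses, and we do not aim for the optimal constant that Rio obtains in the Gaussian term. No cited result is used in what follows.

\section{Main result}

\begin{theorem}\label{main}
Fix $q\in(2,\infty)$, $n\in\mathbb{N}$ and $a\in\mathbb{R}^n\setminus\{0\}$. Suppose that $X_1,\dots,X_n$ are independent and satisfy
\begin{equation}
\mathbb{P}\{|X_i|>s\}\leq 2(1+s)^{-q}\qquad\text{for all }s>0.\label{tail}
\end{equation}
Then $S=\sum_{i=1}^na_iX_i$ satisfies, for every $t>0$,
\[
\mathbb{P}\left\{|S-\mathbb{E}S|>\frac{3t|a|_2}{\sqrt{(q-1)(q-2)}}+(q+1)e^{t^2/(2q)}|a|_q\right\}\leq 10e^{-t^2/2}.
\]
\end{theorem}

This gives \cite[Theorem 1]{Fr} in full, that is, (\ref{target}) with
\[
C=10,\qquad C_q=\max\left\{\frac{3}{\sqrt{(q-1)(q-2)}},\;q+1\right\}.
\]

\underline{Notation and conventions:} We write $|a|_p=\left(\sum_{i=1}^n|a_i|^p\right)^{1/p}$. Random variables take real values, and the indices $i,j$ range over $\{1,\dots,n\}$.

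\section{Sums with at most one large term}\label{tool}

Note that $1+x+x^2>0$ for every $x\in\mathbb{R}$.

\begin{lemma}\label{one large}
Let $m\geq0$ and $x_1,\dots,x_n\in(-\infty,m]$. If $x_i>1$ for at most one index $i$, then
\[
\sum_{i}x_i\leq m+\ln\prod_{i}\left(1+x_i+x_i^2\right).
\]
\end{lemma}

\begin{proof}
The function $(1+x+x^2)e^{-x}$ has derivative $x(1-x)e^{-x}$, so its minimum on $(-\infty,1]$ is its value $1$ at $x=0$. Hence $x_i\leq\ln(1+x_i+x_i^2)$ whenever $x_i\leq1$. The term with $x_i>1$, if there is one, satisfies $x_i\leq m\leq m+\ln(1+x_i+x_i^2)$. Now add over $i$.
\end{proof}

\section{Proof of Theorem \ref{main}}

By homogeneity we may take $|a|_q=1$. Put $Y_i=a_iX_i$. By (\ref{tail}), for all $s>0$,
\begin{equation}
\sum_i\mathbb{P}\{Y_i>s\}\leq\sum_i2|a_i|^qs^{-q}=2s^{-q},\label{summed}
\end{equation}
and
\[
\sum_i\mathbb{E}Y_i^2\leq|a|_2^2\int_0^\infty\frac{4s\,ds}{(1+s)^q}=\sigma^2,\qquad\text{where}\quad\sigma=\frac{2|a|_2}{\sqrt{(q-1)(q-2)}}.
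\]
Given $t>0$, set
\[
r=e^{t^2/(4q)},\qquad v=r+\frac{\sigma}{t},\qquad Z=\prod_i\left(1+\frac{Y_i}{v}+\frac{Y_i^2}{v^2}\right).
\]
The factors of $Z$ are positive and independent, so the inequality $1+x\leq e^x$ gives
\[
\ln\mathbb{E}Z\leq\frac{\mathbb{E}S}{v}+\frac{\sigma^2}{v^2}.
\]
Using (\ref{summed}) in the first two lines below, independence in the second, and Markov's inequality in the third,
\begin{align*}
\mathbb{P}\{Y_i>r^2\text{ for some }i\}&\leq2r^{-2q}=2e^{-t^2/2},\\
\mathbb{P}\{Y_i>r\text{ and }Y_j>r\text{ for some }i<j\}&\leq\frac12\Big(\sum_i\mathbb{P}\{Y_i>r\}\Big)^2\leq2e^{-t^2/2},\\
\mathbb{P}\{Z>e^{t^2/2}\,\mathbb{E}Z\}&\leq e^{-t^2/2}.
\end{align*}
With probability at least $1-5e^{-t^2/2}$, none of these three events occurs. In that case, since $v>r$, Lemma \ref{one large} applies with $x_i=Y_i/v$ and $m=r^2/v$, and yields
\[
S\leq r^2+v\ln Z\leq r^2+\mathbb{E}S+\frac{\sigma^2}{v}+\frac{vt^2}{2}.
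\]
Here $\sigma^2/v\leq t\sigma$ because $v>\sigma/t$. Also, since $\ln r\leq r/2$,
\[
\frac{vt^2}{2}=\frac{t\sigma}{2}+2qr\ln r\leq\frac{t\sigma}{2}+qr^2.
\]
Therefore
\[
\mathbb{P}\left\{S-\mathbb{E}S>\frac32t\sigma+(q+1)e^{t^2/(2q)}\right\}\leq5e^{-t^2/2}.
\]
Adding the same bound for $-a$ in place of $a$ proves the theorem.\ \rule{0.5em}{0.5em}

\end{document}
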